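# ON THE LOCAL DIVERGENCE OF THE NEWTON ITERATION

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The undamped Newton method for a variational integral with integrand $W(\nabla u)$, $I\le D^2W\le KI$, converges from every start under Veselić's bound $K<2$. We show that in two or more space dimensions the constant 2 cannot be increased, even for starting errors which are small in $C^1$. For every $K>2$ we construct a real analytic $W$ whose Newton iterates are unbounded in energy for a dense $G_\delta$ set of $C^1$ starting errors, on every bounded domain and for every load. We also treat, for zero load, a class of isotropic integrands which contains $|p|^2/2+\gamma\sqrt{1+|p|^2}$ for $\gamma>3\sqrt3$. For these, the number of steps needed to reach a sufficiently small fixed error is unbounded over the smooth starts in any given $C^1$ ball around the solution.

## 1. Introduction and preliminaries

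We study the undamped Newton process for the problem

$$V(u)=\int_\Omega W(\nabla u)\,dx-\langle g,u\rangle=\min,\qquad u\in H_0^1(\Omega),$$

where $\Omega\subset R^d$ is non-empty, open and bounded, $g\in H^{-1}(\Omega)$, and $W$ is a smooth function with

$$I\le D^2W(p)\le KI,\qquad p\in R^d. \tag{1}$$

In terms of the linearized flux $J(p,q)=DW(p)+D^2W(p)(q-p)$ the process reads

$$\int_\Omega J(\nabla u_k,\nabla u_{k+1})^T\nabla v\,dx=\langle g,v\rangle,\qquad v\in H_0^1(\Omega). \tag{2}$$

We denote the minimum point by $u^*$ and all $L^2$ norms by $\|\cdot\|$.

Veselić [12] proved that the Newton process for a uniformly convex $C^2$ function on a Hilbert space converges globally if any two Hessians are comparable within a factor $K<2$. Our $V$ is in general not $C^2$ on $H_0^1$, but the same bound works. Indeed, set $\epsilon_k=\nabla(u_k-u^*)$ and $B=D^2W(\nabla u_k)$, and let $A$ be the mean of $D^2W$ on the segment from $\nabla u^*$ to $\nabla u_k$. Then (2) gives $(B\epsilon_{k+1},\epsilon_{k+1})=((B-A)\epsilon_k,\epsilon_{k+1})$, hence

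$$\|\nabla(u_{k+1}-u^*)\|\le (K-1)\|\nabla(u_k-u^*)\|. \tag{3}$$

Related results for damped processes are in [6], [3].

The examples in [12] with $K>2$ cycle at a distance from the solution and converge when started near it. One therefore expects the bound on $K$ to be unnecessary if $\nabla u_1$ is uniformly close to $\nabla u^*$. For smooth data this is so if $d=1$. By the Schauder estimates it is also so for any $d$ if the error is small in $C^{1,\alpha}$. In both cases the classical local theory [9] applies. The mesh independence principle (see [13]) likewise rests on a continuity condition for the derivative.

In the negative direction, Kummer [10] showed that the Newton method can fail locally for a scalar Lipschitz equation. Growing iteration counts for non-smooth contact problems are studied in [11], and it is noted in [3] that the radius obtained for quadratic convergence of finite element discretizations depends on the mesh. It is also known that linear equations with continuous coefficients can have solutions with unbounded gradient [8]. This obstructs the usual local proof in $C^1$, but it leaves open whether the iterates converge in energy.

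We show that they need not. For $d\ge2$ and every $K>2$ there is a real analytic $W$ satisfying (1) such that

$$\sup_k\|\nabla(u_k-u^*)\|=\infty \tag{4}$$

for a dense $G_\delta$ set of $C^1$ errors $u_1-u^*$ (Theorem 3.2). By (3) this is impossible for $K\le2$. Thus convergence from every start can turn into divergence from the generic start as soon as $K$ passes 2. These starts come from the Baire theorem, and we do not claim that they are smooth.

The integrand in that theorem is specially constructed. Theorem 4.1 gives a weaker failure, with $g=0$ and smooth starts, for a class of isotropic integrands which includes familiar ones. For every $\delta>0$ the error can stay above some $c(\delta)>0$ for arbitrarily many steps, although $\sup|\nabla(u_1-u^*)|<\delta$.

Both proofs use layers within layers. Small variations of $\nabla u_1$ on many scales produce large gradients in the next iterates. In the finest layers the process then acts as a scalar Newton process started far from its zero. The limit passage is a form of reiterated homogenization [1], carried out with a random shift as in stochastic unfolding [5]. The use of staircase laminates to concentrate gradients in linear equations is taken from Faraco [4].

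## 2. Newton minimizing over laminates

Let $Z$ be a finite measure space, $\mathcal G$ a closed subspace of $L^2(Z;R^d)$ with orthogonal projection $\Pi$, and $J^*\in L^2(Z;R^d)$. The *Newton step in $\mathcal G$* sends $G\in L^2(Z;R^d)$ to the element $G^+\in\mathcal G$ with

$$J(G,G^+)-J^*\perp\mathcal G .$$

It exists and is unique by the Lax–Milgram lemma. The process (2) is the case $Z=\Omega$, $\mathcal G=\nabla H_0^1$, $J^*=DW(\nabla u^*)$. Testing with $G^+-H$ and using (1) we obtain

$$\|G^+-H\|\le\|\Pi(J^*-J(G,H))\|,\qquad H\in\mathcal G. \tag{5}$$

**Lemma 2.1.** *Let the projections $\Pi_N$ onto subspaces $\mathcal G_N$ converge strongly to $\Pi$, and let $G_N\to G$ in $L^2$. Then the Newton steps of $G_N$ in $\mathcal G_N$ converge to the Newton step of $G$ in $\mathcal G$, and the corresponding fluxes converge as well.*

*Proof.* The map $(G,H)\mapsto J(G,H)$ is continuous in $L^2$, since $DW$ is Lipschitz and $D^2W$ is bounded and continuous. Apply (5) in $\mathcal G_N$ with $H=\Pi_NG^+$, which tends to $G^+$. The right hand side tends to $\|\Pi(J^*-J(G,G^+))\|=0$. Q.E.D.

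Now fix non-zero vectors $n_1,\dots,n_m\in R^d$ and take $Z=\Omega\times \mathbb T^m$, where $\mathbb T$ is the circle of length one. A *laminate* is a square integrable field

$$L(x,y)=\sum_{i=1}^m s_i(x,y_1,\dots,y_i)\,n_i,\qquad \int s_i\,dy_i=0 .$$

The laminates form a closed subspace $\mathcal L$. We consider the Newton process $G_{k+1}=G_k^+$ in $\mathcal G=\nabla H_0^1\oplus\mathcal L$, still with $J^*=DW(\nabla u^*)$, and write $J_k=J(G_k,G_{k+1})$. Since $J^*$ does not depend on $y$, we have $J_k\perp\mathcal L$.

**Lemma 2.2.** *Let $G_1=\nabla u+L$ with $u\in H_0^1$, $L\in\mathcal L$ and $\|L\|_\infty<\delta$. Then there are $v^N\in C_c^\infty(\Omega)$ with $\sup|\nabla v^N|<\delta$ such that the iterates $u_k^N$ of (2), started at $u+v^N$, satisfy*

$$\lim_{N\to\infty}\|\nabla(u_k^N-u^*)\|=\|G_k-\nabla u^*\|\qquad\text{for every }k .$$

*Proof.* Define unitary operators on $L^2(Z;R^d)$ by

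$$(S_NG)(x,y)=G(x,\;y_1+Nn_1^Tx,\;\dots,\;y_m+N^mn_m^Tx).$$

Let $\mathcal G^0$ consist of the fields with $G(\cdot,y)\in\nabla H_0^1$ for almost all $y$, and set $\mathcal G_N=S_N^{-1}\mathcal G^0$. We first show that $\Pi_N\to\Pi$ strongly.

Expand in Fourier modes $a(x)\,\mathrm e(\kappa^Ty)$, where $\mathrm e(t)=\exp(2\pi\sqrt{-1}\,t)$. On the mode $\kappa=0$ the projections agree. For $\kappa\ne0$ let $i$ be the last index with $\kappa_i\ne0$. Then $\Pi$ projects $a(x)$ onto $n_i$, while $S_N$ multiplies the mode by $\mathrm e(\xi^Tx)$, where

$$\xi=\sum_l\kappa_lN^ln_l=\kappa_iN^i\,(n_i+O(1/N)).$$

By density we may assume $a\in C_c^\infty$. If $a=\alpha n_i$, then

$$a\,\mathrm e(\xi^Tx)=\nabla\frac{\alpha\,\mathrm e(\xi^Tx)}{2\pi\sqrt{-1}\,\kappa_iN^i}+O(1/N)\quad\text{uniformly}. \tag{6}$$

If $a\perp n_i$, then $a\,\mathrm e(\xi^Tx)$ differs by $O(1/N)$ from the row-wise divergence of the skew matrix

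$$\frac{(a\xi^T-\xi a^T)\,\mathrm e(\xi^Tx)}{2\pi\sqrt{-1}\,|\xi|^2},$$

which is a divergence free field. This proves $\Pi_N\to\Pi$.

Cutting off and mollifying in $x$, and taking Fejér means in $y$, preserve $\mathcal L$ and do not increase the supremum norm. So (6) and a diagonal choice give, for large $N$, functions $v^N(\cdot,y)\in C_c^\infty(\Omega)$ with

$$\sup|\nabla_xv^N|<\delta,\qquad S_N^{-1}\nabla_xv^N\to L\ \text{ in }L^2(Z).$$

The Newton process in $\mathcal G^0$ is (2), performed for each $y$ separately, and $S_N^{-1}$ carries it into the process in $\mathcal G_N$. By Lemma 2.1, $\nabla_xu_k^N-S_NG_k\to0$ in $L^2(Z)$.

Finally, for $\varphi\in L^1(Z)$ we have $\int_\Omega S_N\varphi\,dx\to\int_Z\varphi$ in $L^1(\mathbb T^m)$. For trigonometric polynomials in $y$ this is the Riemann–Lebesgue lemma, and the general case follows by density. Apply it to $\varphi=|G_k-\nabla u^*|^2$. Along a subsequence the assertion then holds for all $k$ and almost every $y$. Fix one such $y$. Q.E.D.

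**Example 2.1.** (Staircases) Take $\Omega_0\subset\Omega$ of positive measure and $0<\theta\le1/2$, and set

$$E_i=\Omega_0\times[0,\theta)^i\times\mathbb T^{m-i},\qquad h_i=\frac{1_{E_i}-\theta1_{E_{i-1}}}{1-\theta},\qquad L=\sum_{i=1}^m t_ih_in_i .$$

The $t_i$ may be bounded functions of $x$. Then $L$ is a laminate, and

$$L=\sum_{l\le i}t_ln_l-\frac{\theta}{1-\theta}\,t_{i+1}n_{i+1}\quad\text{on }E_i\setminus E_{i+1}. \tag{7}$$

On $E_m$ the last term is absent. Write $\langle\cdot\rangle_i$ for the mean over $E_i$. For $G\in\mathcal G$ and $H\perp\mathcal L$ we have

$$\langle G\rangle_i-\langle G\rangle_{i-1}\in Rn_i,\qquad n_i^T(\langle H\rangle_i-\langle H\rangle_{i-1})=0. \tag{8}$$

The first relation follows from the form of a laminate, and the second from $H\perp h_in_i$.

## 3. The case of a separable integrand

In this section $d\ge2$ and

$$W(p)=w(p_1)+\tfrac12(p_2^2+\dots+p_d^2). \tag{9}$$

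Thus $J(p,q)=(w'(p_1)+w''(p_1)(q_1-p_1),\,q_2,\dots,q_d)$. The first component equals $j$ exactly when $q_1=\phi_j(p_1)$, where

$$\phi_j(t)=t+\frac{j-w'(t)}{w''(t)}$$

is the scalar Newton map for the equation $w'(t)=j$. We choose $w$ so that these maps stretch long intervals and also have a stable route to infinity.

**Lemma 3.1.** *For every $K>2$ there are a real analytic $w$ with $1<w''<K$, and constants $\lambda>1$, $\lambda_0>1$, $C_0$, $l_0$, with the following properties.*

(i) *If $\varrho\ge2$ and $\mathcal I\subset[-\varrho,\varrho]$ is an interval with $|\mathcal I|\ge C_0\log^2\varrho$, then $|\phi_j(\mathcal I)|\ge\lambda_0|\mathcal I|$ for every $j$.*

(ii) *Let $\Delta_l=\{t:|t-(-\lambda)^l|\le l^2\}$. If $l\ge l_0$ and $|j|\le l^2$, then $\phi_j(\Delta_l)\subset\Delta_{l+1}$.*

*Proof.* Choose $2<A<K'<K$ and $0<\varepsilon<1$ with $K'+\varepsilon<K$ and $A/(1+\varepsilon)>2$. Set $\lambda=A-1$. Take an even continuous profile on $[-1,1]$, with values in $[1,K']$ and mean $A$, which equals 1 on some interval $[-\kappa,\kappa]$, $\kappa>0$.

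Divide the real line into cells as follows. For each sufficiently large $l$, one cell has midpoint $(-\lambda)^l$ and length $2l^2/\kappa$. The gaps are divided into cells of length between 1 and 2. Let $\omega$ be the continuous function obtained by stretching the profile over each cell. It has a primitive $f$ with $f(t)=At$ at all endpoints and midpoints of cells.

By Carleman's theorem [2], a continuous function on the line can be approximated by an entire function within any positive continuous tolerance. Hence there is a real analytic $w$ with

$$\omega(t)<w''(t)<\omega(t)+\varepsilon e^{-t^2},\qquad |w'-f|\le1 .$$

The cells meeting $[-\varrho,\varrho]$ have length $O(\log^2\varrho)$, so $w'(t)=At+O(\log^2\varrho)$ there. Every cell contains a point where $w''=1+\varepsilon$. Take such points $s<s'$ in $\mathcal I$, within $O(\log^2\varrho)$ of its two ends. The terms containing $j$ cancel, and

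$$\phi_j(s)-\phi_j(s')=\Big(\frac A{1+\varepsilon}-1\Big)|\mathcal I|+O(\log^2\varrho).$$

This proves (i).

On $\Delta_l$ we have $\omega=1$ and $t-f(t)=(-\lambda)^{l+1}$. Therefore, for large $l$,

$$|\phi_j(t)-(-\lambda)^{l+1}|\le1+|w'(t)|e^{-t^2}+|j|\le 2+l^2\le(l+1)^2 .$$

This proves (ii). Q.E.D.

**Theorem 3.2.** *Let $d\ge2$ and $K>2$, and let $W$ be given by (9) and Lemma 3.1, so that (1) holds. Let $\Omega$ and $g$ be as in Section 1. Let $Y$ be a Banach space which is continuously embedded in $H_0^1(\Omega)$, contains $C_c^\infty(\Omega)$, and satisfies $\|v\|_Y\le C\sup|\nabla v|$ for $v\in C_c^\infty(\Omega)$. Then the $v\in Y$ for which the process (2), started at $u^*+v$, satisfies (4) form a dense $G_\delta$ set in $Y$.*

*Proof.* By Lemma 2.1 the set of $v$ with $\sup_k\|\nabla(u_k-u^*)\|>M$ is open. By the Baire theorem it suffices to show that it is dense for every $M$.

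Suppose it is not. Then there are $u\in H_0^1$ and $\delta>0$ such that all errors are at most $M$ for all starts $u+v$ with $v\in C_c^\infty$, $\sup|\nabla v|<\delta$. By Lemma 2.2 there is $M_1$ such that

$$\|G_k\|,\ \|J_k\|\le M_1\quad\text{for all }k,\quad\text{whenever }G_1=\nabla u+L,\ \ \|L\|_\infty<\delta. \tag{10}$$

This holds for any number of levels and any directions. We shall contradict it. The constants below do not depend on $m$.

*Step 1. A staircase which amplifies the flux.* Let $a_0$ be in the essential range of $\partial_1u$ and set $\Omega_0=\{|\partial_1u-a_0|<\delta/10\}$. Let $u^+$ be the Newton iterate of $u$, and let $j^0$ be the mean of $e_1^TJ(\nabla u,\nabla u^+)$ over $\Omega_0$.

Choose $a,a'$ within $\delta/10$ of $a_0$ such that $b=w''(a)$ exceeds $b'=w''(a')$, and such that the tangents to the graph of $w'$ at $a$ and $a'$ meet at a point $(\bar q,\bar j)$ with $\bar j\ne j^0$. This is possible because $w$ is analytic and not quadratic. Indeed, take both points close to a point $t$ with $w'''(t)\ne0$ and $w'(t)\neq j^0$. The tangents then meet close to $(t,w'(t))$.

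Take the staircase with $m=2r+1$ levels, $\theta=e^{-m^2}$, and

$$t_1=a-\partial_1u(x),\qquad t_i=(-1)^i(a'-a)\ \ (i\ge2),\qquad n_i=e_1+\sigma_ie_2 .$$

Here $\sigma_i=0$ for $i=1$ and for even $i$, while $\sigma_3,\sigma_5,\dots$ are alternately $1$ and $-1$. Each partial sum in (7) has at most two non-zero components, both smaller than $\delta/5$ in modulus. Hence $\|L\|_\infty<3\delta/5$.

Outside $E_1$ we have $L=O(\theta)$, and $E_1$ occupies the fraction $\theta$ of the variable $y_1$. So (5), with $H=\nabla u^+$, gives $\|G_2-\nabla u^+\|=O(\sqrt\theta)$, and then

$$e_1^T\langle J_1\rangle_0=j^0+O(\sqrt\theta). \tag{11}$$

Set

$$Q_i=\langle G_2\rangle_i,\qquad F_i=e_1^TQ_i-\bar q,\qquad S=1+\max_i(|Q_i|+|\langle J_1\rangle_i|).$$

Let $(a_i,b_i)$ be $(a,b)$ for odd $i$ and $(a',b')$ for even $i\ge2$. For $1\le i<m$, the first component of $G_1$ on $E_i\setminus E_{i+1}$ is a constant $\tilde a_i=a_i+O(\theta)$. Since $J(p,q)$ is affine in $q$ and depends on $p$ only through $p_1$,

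$$\langle J_1\rangle_i=J(\tilde a_ie_1,Q_i)+\theta\big(\langle J_1\rangle_{i+1}-J(\tilde a_ie_1,Q_{i+1})\big).$$

Also $\langle J_1\rangle_m=J(ae_1,Q_m)$. Thus, for $1\le i\le m$,

$$\langle J_1\rangle_i=(\bar j+b_iF_i,\ e_2^TQ_i,\dots,e_d^TQ_i)+O(\theta S).$$

By (8) and (11) we obtain $Q_i-Q_{i-1}=(F_i-F_{i-1})n_i$ and

$$bF_1=j^0-\bar j+O(\sqrt\theta+\theta S),\qquad (b_i+\sigma_i^2)F_i=(b_{i-1}+\sigma_i^2)F_{i-1}+O(\theta S)\quad(i\ge2).$$

As $Q_0$ and $\langle J_1\rangle_0$ are bounded, these relations imply $S\le C^m(1+\theta S)$. So $S\le2C^m$ for large $m$, and the accumulated errors tend to zero. Consequently

$$bF_m=(j^0-\bar j)\,\Gamma^r+o(1),\qquad \Gamma=\frac{b(b'+1)}{b'(b+1)}>1 .$$

For large $m$ we therefore have $|e_1^T\langle J_1\rangle_m|\ge3\Lambda$, where $\Lambda=c\,\Gamma^r$ and $c>0$.

*Step 2. A last level with a continuous profile.* Write $z=(x,y_1,\dots,y_m)$. Add one more variable $s\in\mathbb T$, with direction $e_1$, and replace $L$ by

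$$L+1_{E_m}(z)\,(a'-a)\,h(s)\,e_1 .$$

Here $h$ is continuous, has mean zero, satisfies $|h|\le1$, and takes the values 0 and 1. The bound (10) still applies. From now on $G_k$ and $J_k$ refer to this new start.

Since $J_k\perp\mathcal L$, the component $j_k=e_1^TJ_k$ does not depend on $s$. Thus $P_k=e_1^TG_k$ satisfies

$$P_{k+1}(z,s)=\phi_{j_k(z)}(P_k(z,s)). \tag{12}$$

In particular, for almost every $z$ all the functions $P_k(z,\cdot)$ can be taken continuous.

Choose $\|h\|$ so small that, by Lemma 2.1, the mean of $j_1$ over $E_m$ has modulus at least $2\Lambda$. Let $E=\{z\in E_m:|j_1(z)|\ge\Lambda\}$. Then

$$\Lambda|E_m|\le\int_E|j_1|\le M_1|E|^{1/2}.$$

Since $|E_m|=|\Omega_0|e^{-m^3}$, this gives $|E|\ge e^{-3m^3}$ for large $m$.

Set $\varrho=e^{2m^3}$. By (10) and Chebyshev's inequality, the bounds

$$|j_k(z)|\le \varrho k,\qquad\Big|\int P_k(z,s)\,ds\Big|\le \varrho k\qquad\text{for all }k \tag{13}$$

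fail on a set of measure at most $4M_1^2/\varrho^2$, which is less than $|E|$ for large $m$. Moreover (10) implies, for almost every $z$,

$$\sum_kk^{-2}\int P_k(z,s)^2\,ds<\infty. \tag{14}$$

Fix $z\in E$ for which (12), (13) and (14) hold.

*Step 3. Escape.* Let $\mathcal I_k$ be the range of $P_k(z,\cdot)$. It is an interval, and by (13) it meets $[-\varrho k,\varrho k]$. The interval $\mathcal I_2$ contains $\phi_{j_1}(a)$ and $\phi_{j_1}(a')$. So for large $m$ its length is at least

$$\ell=\tfrac12\Lambda\,(1/b'-1/b).$$

Put $\ell_k=\ell\lambda_0^{k-2}$. Now $\ell$ grows exponentially in $m$, whereas $\log^2\varrho=4m^6$. Hence, if $m$ was chosen large enough,

$$\ell_k\ge C_0\log^2(\varrho k+\ell_k)\qquad\text{for all }k\ge2 .$$

Apply Lemma 3.1 (i) to a subinterval of $\mathcal I_k$ of length $\ell_k$ which meets $[-\varrho k,\varrho k]$. By induction, $|\mathcal I_k|\ge\ell_k$ for all $k\ge2$.

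With $m$ fixed, let $k$ be large. Then $\mathcal I_k$ contains $[\varrho k,\ell_k/2]$ or its negative. It therefore contains some $\Delta_l$ with $l\ge c_1k$, where $0<c_1\le1$ does not depend on $k$. For sufficiently large $k$ we also have $l\ge l_0$ and

$$|j_{k+i}(z)|\le \varrho(k+i)\le(l+i)^2\qquad\text{for all }i\ge0 .$$

On the non-empty open set of $s$ for which $P_k(z,s)$ is interior to $\Delta_l$, Lemma 3.1 (ii) gives $P_{k+i}(z,s)\in\Delta_{l+i}$ for all $i$. So $\int P_{k+i}^2\,ds$ grows exponentially in $i$, which contradicts (14). Q.E.D.

**Remark 3.1.** One may take for $Y$ the closure of $C_c^\infty(\Omega)$ in $C^1$, or $W_0^{1,q}(\Omega)$ with $2\le q<\infty$. The sets used in the proof are open. Hence there are also smooth errors, arbitrarily small in $C^1$, whose iterates exceed any prescribed energy.

## 4. The case of an isotropic integrand

Let now $DW(p)=\mu(|p|^2)p$, with $\mu$ smooth on $[0,\infty)$. For $s=|p|^2$ the Hessian $D^2W(p)$ has the tangential eigenvalue $\mu(s)$ and the radial eigenvalue $\beta(s)$, where

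$$\beta(s)=\mu(s)+2s\mu'(s),\qquad \mu(s)=\int_0^1\beta(s\tau^2)\,d\tau .$$

We assume that

$$\beta\ \text{is non-increasing and }\beta\ge1, \tag{15}$$

so that (1) holds with $K=\beta(0)$. We also assume that for some $s_0>0$

$$\beta'<\mu'\ \text{ on }[0,s_0],\qquad\mu(s_0)>2\beta(s_0). \tag{16}$$

The last inequality says that the scalar Newton step from $\sqrt{s_0}$ overshoots $-\sqrt{s_0}$.

**Theorem 4.1.** *Let $d\ge2$ and $g=0$, so that $u^*=0$, and assume (15) and (16). For every $\delta>0$ there is $c>0$ with the following property. For every $k_0$ there is $u_1\in C_c^\infty(\Omega)$ such that*

$$\sup|\nabla u_1|<\delta\qquad\text{and}\qquad\|\nabla u_k\|\ge c\quad\text{for }1\le k\le k_0 .$$

*Proof.* Call two sequences $(p_k)$ and $(\tilde p_k)$ in $R^d$ *neighbours in the direction $n$* if, for all $k$,

$$\tilde p_k-p_k\in Rn,\qquad n^TJ(\tilde p_k,\tilde p_{k+1})=n^TJ(p_k,p_{k+1}). \tag{17}$$

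Given $(p_k)$, $n$ and $\tilde p_1$, this determines the $\tilde p_k$ recursively and continuously. We shall construct a finite chain of neighbours which starts at the zero sequence and has all its first entries smaller than $\delta$. Its last member will stay away from zero, and the others will tend to zero.

*Step 1. The last two members.* The scalar Newton map for $t\mu(t^2)=0$ is $-\nu$, where

$$\nu(t)=t\Big(\frac{\mu(t^2)}{\beta(t^2)}-1\Big),\qquad \nu'=-\frac{2t^2\mu\beta'}{\beta^2}\ge0 .$$

On $[0,s_0]$ we have $2(s\mu')'=\beta'-\mu'<0$, and hence $\beta'<\mu'<0$. Since $\mu\ge\beta$, the ratio $\mu/\beta$ increases strictly there, from 1 to a value above 2. Put $\tau_-=\sqrt{s_0}$. Then $\nu$ has a fixed point $t_*\in(0,\tau_-)$, with $0<\nu(t)<t$ on $(0,t_*)$ and $\nu(t)>t$ on $(t_*,\tau_-]$. By (15), $\mu/\beta\to1$ at infinity. Hence, for all large $\tau_+$,

$$\nu([\tau_-,\tau_+])\subset(\tau_-,\tau_+). \tag{18}$$

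The sequences $(-1)^k\rho_ke_1$ and $(-1)^k\tau_ke_1$ are neighbours in the direction $e_1$ if

$$\beta(\tau_k^2)(\tau_{k+1}-\nu(\tau_k))=\beta(\rho_k^2)(\rho_{k+1}-\nu(\rho_k)).$$

Take $0<\rho_1<\tau_1<\min(\delta,t_*)$ and $\rho_2=\dots=\rho_l=t_*$. Then $\tau_2>t_*$, and $\tau_{k+1}=\nu(\tau_k)$ for $2\le k<l$. Choose $\tau_+>\tau_2$ in (18), and then $l$ so large that $\tau_l\in(\tau_-,\tau_+)$.

Continue with $\rho_{l+1}=t_*-\varepsilon$ and $\rho_{k+1}=\nu(\rho_k)$ until some $\rho_T<\varepsilon$, and set $\rho_k=0$ for $k>T$. For $k\ge l$ we have $|\tau_{k+1}-\nu(\tau_k)|\le K\varepsilon$. If $\varepsilon$ is small, (18) keeps all these $\tau_k$ in $(\tau_-,\tau_+)$.

*Step 2. Reaching $P=((-1)^k\rho_ke_1)_k$ from zero.* On the Banach space $c_0$ of null sequences in $R^d$ define the vector fields $X_n=(c_kn)_k$, $n\neq0$, by

$$c_1=1,\qquad c_{k+1}=-c_k\,\frac{D^3W(p_k)[n,n,p_{k+1}-p_k]}{n^TD^2W(p_k)n}.$$

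They are locally Lipschitz. Indeed, near any point of $c_0$ the quotients are uniformly bounded and Lipschitz, and at most $1/2$ in modulus for large $k$. Differentiation shows that each $n^TJ(p_k,p_{k+1})$ is constant along $X_n$. So any two points of an integral curve are neighbours.

Suppose $p_k=r_ke_1$ with $r_k^2\le s_0$. The mean of the two fields with $n=e_1\pm\sqrt\sigma\,e_2$ is then $\bar X_\sigma=(\gamma_kR_k(\sigma)e_1)_k$, where

$$\gamma_k=\prod_{i<k}2r_i(r_i-r_{i+1})\frac{\beta'(r_i^2)}{\beta(r_i^2)},\qquad R_k(\sigma)=\prod_{i<k}\frac{1+\zeta_i\sigma}{1+\eta_i\sigma},$$

$$\zeta_i=\frac{\mu'(r_i^2)}{\beta'(r_i^2)}<1\le\eta_i=\frac{\mu(r_i^2)}{\beta(r_i^2)} .$$

Join $0$ to $P$ by a polygonal path whose $q$-th side, $1\le q\le T$, moves $r_q$ from $0$ to $(-1)^q\rho_q$. On that side $\gamma_q\ne0$, because the signs alternate. Also $\gamma_k=0$ for $k\ge q+2$, because $r_{q+1}=0$.

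The matrix $(R_k(\sigma))$, with $1\le k\le q+1$ and $\sigma=0,1,\dots,q$, is non-singular. To see this, clear the denominators. We obtain the polynomials

$$\prod_{i<k}(1+\zeta_i\sigma)\prod_{k\le i\le q}(1+\eta_i\sigma),\qquad 1\le k\le q+1,$$

of degree at most $q$, and it suffices to show that they are linearly independent. At $\sigma=-1/\eta_q$ all of them vanish except the last. Divide the others by $1+\eta_q\sigma$ and use induction.

We can therefore solve

$$\sum_{\sigma=0}^q\alpha_\sigma R_k(\sigma)=\delta_{kq}/\gamma_q,\qquad 1\le k\le q+1,$$

with coefficients which are smooth along the side. The field $\sum\alpha_\sigma \bar X_\sigma$ has $e_1$ in place $q$ and zero elsewhere. Thus the whole path solves an equation $\dot P=\sum_n\alpha_n(t)X_n(P)$, with finitely many directions and piecewise smooth coefficients.

Divide the time into steps of length $h$. In each step follow the fields $X_n$ one after another, for the signed times $\alpha_n(t)h$. Near the compact path this agrees with an Euler step up to $O(h^2)$. By the discrete Gronwall inequality the resulting curves converge uniformly to the path as $h\to0$. We obtain a chain of neighbours $0=P^0,P^1,\dots,P^{m-1}$ in $c_0$, with all first entries smaller than $\delta$ and with $P^{m-1}$ as close to $P$ as we wish.

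Let $P^m$ be the neighbour of $P^{m-1}$ in the direction $n_m=e_1$ whose first entry is shifted by $(\rho_1-\tau_1)e_1$. Write $p_k^i$ for the entries of $P^i$, and

$$p_k^i-p_k^{i-1}=t_i^kn_i .$$

If $P^{m-1}$ is close enough to $P$, then $|p_1^m|<\delta$ and $|t_m^k|\in(\tau_-,\tau_+)$ for all $k>T$. For $k=T+1$ this follows from Step 1 by continuity. For larger $k$ it follows from (18), since the $p_k^{m-1}$ are uniformly small.

*Step 3. Positive volume.* For $t\in R^m$ let $L(t)$ be the staircase of Example 2.1 with $\Omega_0=\Omega$ and the directions $n_i$ just found. Consider the $m$ linear equations for $t'$

$$n_i^T\big(\langle H\rangle_i-\langle H\rangle_{i-1}\big)=0,\qquad H=J(L(t),L(t')). \tag{19}$$

The field $H$ is constant on $E_m$ and on each $E_i\setminus E_{i+1}$, so

$$H=\langle H\rangle_0+\sum_i(\langle H\rangle_i-\langle H\rangle_{i-1})h_i .$$

Hence (19) implies $H\perp\mathcal G$, that is, $L(t)^+=L(t')$.

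The coefficients of (19) extend continuously to $\theta=0$. There, by (7), the system becomes the recursion (17) for the chain. It is triangular with positive diagonal. So on any compact set of $t$, and for small $\theta$, (19) defines a map $t'=\Phi_\theta(t)$, and $\Phi_\theta\to\Phi_0$ uniformly on that set. By construction, $t^{k+1}=\Phi_0(t^k)$.

Since $J(p,0)=O(|p|^2)$, the first $m-1$ components of $\Phi_0(t)$ are $O(\max_{i<m}t_i^2)$. As this maximum tends to zero, the last component tends to $-\nu(t_m)$, uniformly for bounded $t_m$. By (18), for small $\varepsilon_1>0$ the map $\Phi_0$ sends the compact set

$$\mathcal B=\{t:\ |t_i|\le\varepsilon_1\ (i<m),\ \ \tau_-\le|t_m|\le\tau_+\}$$

into its interior. The orbit $t^k$ enters this interior, because $P^0,\dots,P^{m-1}\in c_0$.

Fix $\theta>0$ so small that $\Phi_\theta(\mathcal B)\subset\mathcal B$, that the $\Phi_\theta$-orbit of $t^1$ enters $\mathcal B$, and that $\|L(t^1)\|_\infty<\delta$. The Newton process started at $G_1=L(t^1)$ then satisfies

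$$\|G_k\|\ge\tau_-\|h_m\|>0$$

for all large $k$, the terms of a staircase being orthogonal. No earlier $G_k$ vanishes, since zero is a fixed point. Lemma 2.2 now gives the assertion with $c=\frac12\inf_k\|G_k\|$. Q.E.D.

**Example 4.1.** Take

$$W(p)=\tfrac12|p|^2+\gamma\sqrt{1+|p|^2},$$

which is, up to scaling, the Bercovier–Engelman regularisation of the Bingham model. Here

$$\mu=1+\gamma(1+s)^{-1/2},\qquad\beta=1+\gamma(1+s)^{-3/2}.$$

We have $\beta'<\mu'$ for $s<2$, and $\mu(2)-2\beta(2)=\gamma/(3\sqrt3)-1$. So Theorem 4.1 applies for $\gamma>3\sqrt3$, with $s_0$ slightly below 2. The coefficient in [7, Experiment 5.2], where the undamped method was observed to fail for one load and one start, corresponds to $\gamma=15$.

**Example 4.2.** Every $K>2$ occurs in Theorem 4.1. Take $1<a<K/2$ and a smooth non-increasing $\beta\ge1$ with

$$\beta(s)=K-\varepsilon s-(K-a-\varepsilon)s^N\qquad\text{on }[0,1],$$

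where $\varepsilon>0$ is small and the integer $N$ is large. By concavity, $\mu'(s)\ge\beta'(s)/3>\beta'(s)$ on $[0,1]$. Moreover $\mu(1)$ is close to $K$, which exceeds $2\beta(1)$. These integrands are smooth analogues of the radial function in [12, Example 2.5].

**Remark 4.1.** Lemma 2.1 also applies to conforming finite elements on shape regular meshes of a polyhedral domain, started at the interpolant of a smooth $u_1$. So, under the assumptions of Theorem 4.1, the worst-case number of steps needed to bring the error below $c/2$, over discrete starts with $\sup|\nabla u_1|<\delta$, tends to infinity as the mesh is refined. Each discrete problem nevertheless has a ball of quadratic convergence.

Some questions remain open. We do not know whether (4) can occur for smooth errors which are arbitrarily small in $C^1$, nor whether Example 4.1 has starts arbitrarily close to the solution which never converge. For $K=2$ the iterates are bounded by (3), but we have not decided whether they always converge.
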